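# Joint survival and tail probabilities without assuming independent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a $d$-dimensional random vector under coordinatewise right censoring. Independence of the event and censoring vectors is replaced by a nonparametric form of positive dependence, total positivity of their joint density. In one dimension the data cannot distinguish such a model from an independent one. We show that in higher dimensions they can, exactly when no observed coordinate is independent of the others. We then bound the bias of the directional Kaplan–Meier estimator by explicit functionals of the observed law. This gives confidence intervals for a joint exceedance probability $p_n$ that are valid throughout the model and at every sample size, with no copula family, instrument or sensitivity parameter. If censoring happens to be independent, their relative length is, under regularity conditions, of order
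$$r_n^{-1}+\{\log(np_n^2)/(np_n^2)\}^{1/2},$$
where $r_n^2$ is the expected number of observed joint exceedances. This rate is optimal for $d=2$, and optimal up to the logarithm in every dimension. In the tail, the second term disappears when the censoring coordinates are mutually independent.

## 1. Introduction

Censoring is often related to what it hides. The owner of an expensive house buys higher policy limits and also suffers larger losses. A frail patient fails early and also leaves a study early. In both cases the product-limit estimator is biased, and more data do not reduce the bias.

Let $X=(X_1,\dots,X_d)$ be a vector of positive event times or losses, and let $C$ be a positive censoring vector. We observe $n$ independent copies of
$$Z_j=X_j\wedge C_j,\qquad \delta_j=1\{X_j\le C_j\},\qquad j=1,\dots,d.$$
The target is $S(t)=\mathbb P(X>t)$, where $t=t_n$ may move into the tail. Bladt (2026) shows that along a ray these data reduce exactly to a univariate censored sample. The resulting directional Kaplan–Meier estimator has relative error of order $1/r_n$, where $r_n^2=n\mathbb P(Z>t_n)$. That theory rests on the independence of $X$ and $C$, which the paper, following Tsiatis (1975), regards as untestable without parametric assumptions. We ask whether the assumption can be dropped, and at what cost.

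There are two main approaches to dependent censoring. The first reports bounds or a sensitivity analysis (Peterson, 1976; Slud and Rubinstein, 1983). The resulting range does not close as data accumulate, even if censoring is independent. The second restores identification through a known copula (Zheng and Klein, 1995; Rivest and Wells, 2001), a parametric copula or frailty (Huang and Wolfe, 2002; Czado and Van Keilegom, 2023), covariate structure (Heckman and Honoré, 1989), or proxies (Ying, 2022). Recently, Tedesco (2026) identified an Archimedean model from one excluded covariate, and Tzortzakis et al. (2026) tested independence within the Koziol–Green model. For bivariate data, Pruitt (1993) showed that full independence is more than identification requires.

We assume instead that $(X,C)$ has a density $h$ that is multivariate totally positive of order two (MTP$_2$):
$$h(y\vee y')\,h(y\wedge y')\ge h(y)\,h(y').\tag{1}$$
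Under (1), dependence is transitive (Fallat et al., 2017). If $C_1$ depends on $X_1$, and $X_1$ depends on $X_2$, then $C_1$ depends on $X_2$. The pair $(C_1,X_1)$ is never observed, but the pair $(C_1,X_2)$ sometimes is.

Our contribution has three parts. First, we determine exactly when independent censoring can be verified within (1). Second, we make transitivity quantitative, and obtain observable bounds on the Kaplan–Meier bias. Third, we construct confidence intervals that are valid under (1) and shrink when censoring is independent, and we prove lower bounds on their length. In the tail there is a transition at joint censoring index one. Above it, the rate $r_n$ is retained. Below it, dropping independence can cost a power of $n$.

The closest ideas that we know come from econometrics. D'Haultfœuille (2010) bounds selection bias through monotonicity in an auxiliary variable that is always observed. Chetverikov and Wilhelm (2017) show that monotonicity regularizes instrumental regression near constant functions. Here no variable is always observed. Each coordinate serves as the auxiliary variable for the others while its own censoring is also in doubt, and this is the source of the nonstandard rates. To our knowledge, shrinking intervals under a purely qualitative restriction on censoring dependence have not been obtained before.

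Section 2 defines the model, the intervals and the conditions. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2. Setup, intervals, and conditions

Inequalities between vectors hold in every coordinate, $x_{-j}$ is $x$ without its $j$th coordinate, and $\mathbf 1$ is the vector of ones. Unless stated otherwise, $d\ge2$. Put
$$G(t)=\mathbb P(C>t),\qquad H(t)=\mathbb P(Z>t),\qquad \mathbb P_a=\mathbb P(\,\cdot\mid Z>a).$$

Let $\mathcal A$ be the class of laws of $(X,C)$ with a finite, strictly positive density on $(0,\infty)^{2d}$ satisfying (1). Let $\mathcal A_0$ be the subclass in which $X$ and $C$ are independent, with densities $f$ and $g$.

For any margins with positive densities, $\mathcal A$ contains shared frailty models with an arbitrary frailty law, the Clayton and Gumbel copulas with positive dependence, and Gaussian copulas whose precision matrix has nonpositive off-diagonal entries. It also contains products of such laws (Karlin and Rinott, 1980; Müller and Scarsini, 2005).

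### 2.1 Observable functionals

*Hazards along a path.* Let $\gamma$ be a nondecreasing polygonal path from $0$ to $t$. Let $V^X$ be the first time $v$ at which $X>\gamma(v)$ fails, and define $V^C$ likewise. Then $V^X\wedge V^C$ is the first time at which $Z>\gamma(v)$ fails, and the indicator of the responsible coordinate shows which of the two came first. For rays this is the reduction of Bladt (2026). Product limits along paths go back to Campbell and Földes (1982).

Let $A$ be the cause-specific cumulative event hazard of this univariate observation, and put $S^*(\gamma(v))=e^{-A(v)}$. This is the limit of the Kaplan–Meier estimator along $\gamma$. It equals $S$ under independence.

*Concordance.* Fix $0\le a<b$ and $j\ne k$, and draw two observations independently from $\mathbb P_a$. Call them *comparable* if

- the smaller of their $j$th coordinates is a censoring time not exceeding $b_j$, and
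- the smaller of their $k$th coordinates is an event time not exceeding $b_k$.

Their *sign* is $+1$ if the two minima belong to the same observation, and $-1$ otherwise. Let $\tau_{jk}(a,b)$ be the expected sign given comparability. This is a censored Kendall coefficient (Brown et al., 1974; Oakes, 1989), applied to $C_j$ and $X_k$.

*The first bound.* Take integers $M,N\ge0$ and a grid
$$0<c^{-M-2}<\dots<c^{N}\le c^{N+1}=t,\tag{2}$$
and let $\gamma$ join these points. For $-M\le i\le N$, put
$$E_{ik}=\{Z>c^{i-1},\ Z_k\le c^i_k,\ \delta_k=1\},\qquad \omega_i=\frac{H(c^{i-2})}{H(c^{i+1})}-1,$$
$$\tau_{ijk}=\tau_{jk}(c^{i-2},c^{i-1}),\qquad \tau_i=\sum_{j\ne k}\tau_{ijk},$$
$$\kappa_i=\min_j\max_{k\ne j}\sup_m\big\{\mathbb P(Z_j>m\mid Z>c^{i-2})-\mathbb P(Z_j>m\mid E_{ik})\big\}.$$
Thus $\tau_i$ measures the visible dependence between censoring and events, and $\kappa_i$ measures how much the coordinates reveal about each other. Define
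$$\underline S_1=H(c^{-M})\Big\{S^*(t)-8\sum_{i=-M}^N S^*(c^i)\,\frac{\omega_i\tau_i}{\kappa_i}\Big\}_+ .\tag{3}$$

*The second bound.* Take $t<t'\le t''$. Let $A_j$ and $B_j$ be the cause-specific cumulative event and censoring hazards of $(Z_j,\delta_j)$ given $Z_{-j}>t_{-j}$. Let $A_j'$ and $B_j'$ be the same hazards given $Z_{-j}>t''_{-j}$. Define
$$\eta_j=\Big\{1-\frac{A_j'(t_j')}{A_j(t_j')-A_j(t_j)}\Big\}_+,\qquad \varepsilon_j=\frac{B_j(t_j')-B_j'(t_j')}{\eta_j}\,e^{A_j'(t_j')},$$
$$\underline S_2=H(t)\prod_{j=1}^d e^{B_j(t_j)}(1-\varepsilon_j)_+ .\tag{4}$$
Either bound is set to zero if one of its denominators vanishes.

### 2.2 Construction of the intervals

Fix $\alpha\in(0,1)$, $t>0$ and an integer $L\ge2$. Half of the sample is used only to choose the grid. Let $\widehat U_j(y)$ be the first point at which its $j$th marginal Nelson–Aalen estimator reaches $\log y$. Let $N$ be the number of $i\ge1$ with $\widehat U(L^i)\le t$, and put
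$$\nu=\max(nL^{-2N},3),\qquad M=\lceil\tfrac12\log_L(\nu/\log\nu)\rceil,$$
$$c^i=L^{i-1}\mathbf 1\quad(i\le0),\qquad c^i=\widehat U(L^i)\quad(1\le i\le N),\qquad t'=\widehat U(L^{N+2}),\qquad t''=\widehat U(L^{N+3}).$$
Also put
$$\pi_i=L^{i\wedge0},\qquad \sigma=dL(50/\alpha)^{1/2},\qquad \sigma_i=\sigma\{1+\min(i+M,|i|,N-i)\}.$$
The other half of the sample gives confidence limits for the ingredients of (3) and (4).

**(a) Hazards.** For a cumulative hazard on an interval with $Y\ge\sigma^2$ observations at risk at its right end, take the Nelson–Aalen estimator plus or minus $\sigma/\sqrt Y$. This covers $S^*$, the all-cause hazard $-\log H(t)$, and $A_j,B_j,A_j',B_j'$ on $[0,t_j']$.

**(b) Probabilities.** For a conditional probability or distribution function whose conditioning event occurs $Y$ times, take the empirical version plus or minus $\sigma_i/\sqrt Y$. This covers $H(c^{i+1})/H(c^{i-2})$, the distributions in $\kappa_i$, and, with $i=-M$, the factor $H(c^{-M})$.

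**(c) Concordances.** Pair off the observations with $Z>c^{i-2}$ in the order of their indices. Let $D_{ijk}$ be the number of comparable pairs and $\widehat\tau_{ijk}$ their average sign. For $i\ge1$, the upper limit for $\tau_{ijk}$ is $\widehat\tau_{ijk}+\sigma_i/\sqrt{D_{ijk}}$.

The terms of the sum in (3) with $i\le0$ add up to at most
$$\max_{i\le0}\frac{\omega_i}{\pi_i\kappa_i}\ \sum_{j\ne k}\sum_{i\le0}\pi_i\tau_{ijk}.$$
For the inner sum we use the upper limit
$$\sum_{i\le0}\pi_i\widehat\tau_{ijk}+\frac\lambda2\sum_{i\le0}\frac{\pi_i^2}{D_{ijk}}+\frac\sigma\lambda,\qquad \lambda=(n/M)^{1/2}.\tag{5}$$

All limits are truncated to their natural ranges, with concordances nonnegative. A limit is taken to be trivial if a required count is too small, or if the required points are not finite and ordered.

Substituting the less favourable limit for each ingredient gives lower limits for $\underline S_1$ and $\underline S_2$. Let $I_{n,L}$ run from the larger of these to the upper limit for $S^*(t)$, and define
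$$I_n=\bigcap_{L\ge2}I_{n,L}.$$
Only values $L\le\sqrt n$ can contribute.

### 2.3 Regularity conditions

The following conditions concern a law in $\mathcal A_0$. They are used to study length, and coverage does not depend on them. Define $U_j$ by $\mathbb P(X_j>U_j(y))=1/y$, and let $U$ act coordinatewise. Put $p_n=S(t_n)$ and $r_n^2=nH(t_n)$.

**Assumption 1** (Behaviour at the origin). For every $j$, $\mathbb P(X_j\le s)\asymp s$ and $\mathbb P(C_j\le s)\asymp s$ as $s\downarrow0$. The density $g$ is bounded away from zero on $(0,2]^d$.

**Assumption 2** (Tails and thresholds).

- **2.1** The event vector is tail dependent: $\chi:=\inf_{y\ge1}yS(U(y))>0$.
- **2.2** The function $y\mapsto G(U(y))$ is regularly varying with index $-\beta<0$.
- **2.3** For a fixed $T\ge1$, $U(y_n)\le t_n\le U(Ty_n)$, where $y_n\to\infty$ and $r_n\to\infty$.
- **2.4** For all vectors $\mathbf 1\le u<v$, $\ \liminf_{y\to\infty}\mathbb P\{U(yu)<C\le U(yv)\}/G(U(y))>0$.

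**Remark 1.** Assumptions 2.1–2.3 follow from the dependence and censoring conditions in the supplement of Bladt (2026), where $\beta$ is the joint censoring index. Assumption 2.4 asks that the limiting tail measure of $C$ charge every box.

## 3. Main results

### 3.1 Identification and bias

Call coordinate $j$ *isolated* if $(Z_j,\delta_j)$ is independent of the remaining observed pairs. This is a property of the observed law. When $d=1$, the only coordinate is isolated.

**Theorem 1.**

*(i) For a law in $\mathcal A$ with no isolated coordinate, the following are equivalent:*

- *(a) $X$ and $C$ are independent;*
- *(b) some model with independent event and censoring vectors has the same observed law;*
- *(c) $\tau_{jk}(0,\infty)=0$ for all $j\ne k$.*

*(ii) If coordinate $j$ is isolated under a law in $\mathcal A_0$, then another law in $\mathcal A$ has the same observed law and a strictly smaller value of $\mathbb P(X_j>x)$ for every $x>0$.*

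**Remark 2.** Under independence, the signs of disjoint comparable pairs are fair coin tosses. Sign tests with a Bonferroni correction therefore hold their level at every sample size. By Theorem 1, they are consistent against every dependent law in $\mathcal A$ with no isolated coordinate.

**Theorem 2.** *For every law in $\mathcal A$, every grid (2), and all $t<t'\le t''$,*
$$\max(\underline S_1,\underline S_2)\le S(t)\le S^*(t).$$

Under independence every $\tau_i$ vanishes. If the $\kappa_i$ are positive, the two sides then differ at most by the factor $H(c^{-M})$, which tends to one as the grid approaches the origin.

### 3.2 Coverage and length

**Theorem 3.**

*(i) For every $n\ge2$, every $t>0$ and every law in $\mathcal A$, $\ \mathbb P\{S(t)\in I_n\}\ge1-\alpha$.*

*Now let the law belong to $\mathcal A_0$.*

*(ii) If $t$ is fixed, Assumption 1 holds, and no $X_j$ is independent of $X_{-j}$, then*
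$$|I_n|=O_{\mathbb P}\big(\sqrt{\log n/n}\,\big).$$

*(iii) If Assumptions 1 and 2 hold, $\beta\ne1$, and $np_n^2\to\infty$, then*
$$\frac{|I_n|}{p_n}=O_{\mathbb P}\Bigg(\frac1{r_n}+\sqrt{\frac{\log(np_n^2)}{np_n^2}}\,\Bigg).\tag{6}$$

*(iv) If Assumptions 2.1–2.3 hold and the coordinates of $C$ are mutually independent, then $|I_n|/p_n=O_{\mathbb P}(1/r_n)$.*

The same interval is used in all four parts. Part (iv) includes the main simulation model of Bladt (2026), a Gumbel event copula with independent censoring coordinates.

**Remark 3.** Intervals at two thresholds give an interval for the ratio $S(t)/S(\tilde t)$, which is what the normalized directional estimator estimates.

Marginal survival functions are also covered. Suppose $t$ has zero coordinates, and let $A$ be the cause-specific event hazard accumulated along the segment from $t$ to $t+\mathbf 1$. Fact (F2) and Lemma S4 below give $e^{A}S(t+\mathbf 1)\le S(t)\le S^*(t)$. Combining the interval for $S(t+\mathbf 1)$ with limits of type (a), and splitting $\alpha$, extends parts (i) and (ii) to such $t$.

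### 3.3 Optimality

Let $J_n$ be any intervals that cover $S(t_n)$ with probability at least $1-\alpha>1/2$ under every law in $\mathcal A$. Say that $v_n$ is a *lower rate* at a given law if, for every such sequence, there is $\epsilon>0$ with
$$\liminf_n\mathbb P(|J_n|\ge\epsilon\,p_nv_n)\ge\tfrac12-\alpha .$$
Call a positive function *strictly MTP$_2$* on a set if its logarithm is $C^2$ there, with strictly positive mixed second derivatives.

**Theorem 4.** *Take a law in $\mathcal A_0$. Let $t_n$ be fixed, or let Assumptions 2.1–2.3 hold.*

*(i) If $g$ extends to a strictly MTP$_2$ function on $[0,2]^d$, then $\min\{1,(np_n^2)^{-1/2}\}$ is a lower rate.*

*(ii) If in addition $d=2$, Assumption 1 holds, $f$ is bounded on $(0,1]^2$, and $np_n^2\to\infty$, then $\{\log(np_n^2)/(np_n^2)\}^{1/2}$ is a lower rate.*

*(iii) Let Assumptions 2.1–2.3 hold, and let $\tilde f$ be $f$ transformed to standard Pareto margins. Suppose that $y^{d+1}\tilde f(y\,\cdot)$ converges in $C^2$, on compact subsets of $(0,\infty)^d$, to a strictly MTP$_2$ function. Then $1/r_n$ is a lower rate.*

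**Remark 4.** All the distributional conditions of Theorems 3(iii) and 4 hold for
$$S(x)=\Big(1+\sum_jx_j\Big)^{-1},\qquad G(c)=\Big(1+\sum_jc_j\Big)^{-\beta},\qquad\beta\ne1.$$
At such laws (6) is the exact rate for $d=2$, and it is exact up to the logarithm for all $d$. At a fixed threshold with $d=2$, the exact rate is $\sqrt{\log n/n}$.

Now let $p_n$ decay like a power of $n$. If $\beta>1$, the first term of (6) dominates, and assuming independence gains nothing in rate. If $\beta<1$, the second term dominates by a power of $n$. For $p_n=O(n^{-1/2})$, no valid interval then has vanishing relative length, although $r_n$ may diverge.

## 4. Discussion and outlook

Some restriction is necessary, since the bounds of Peterson (1976) cannot be narrowed by the marginal data alone, and arbitrary dependence can be hidden beyond the observed minima in any dimension. Condition (1) has testable consequences, such as $\tau_{jk}\ge0$, but it remains an assumption. It specifies a qualitative form of dependence and leaves the strength to be bounded from the data. The constants in Section 2.2 were chosen to keep the proofs short, and they are conservative.

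We have not settled the following points.

*The remaining rates.* Theorem 3(iii) excludes $\beta=1$. For $d\ge3$ we do not know whether its logarithm is needed.

*Sharp bounds under dependence.* When censoring is dependent, $I_n$ remains valid but need not shrink to a point. We do not claim that (3) and (4) are then the best possible bounds.

*Atoms and common censoring.* We require a positive joint density. Statutory policy caps, and a single censoring time shared by all coordinates, need a separate treatment.

# Supplementary material

## S1. Preliminaries

A *box* is a product of intervals, some of which may be single points. Conditional laws given a box are defined through $h$. The integrals involved are finite for every box: (1) bounds a one-dimensional section of $h$ by multiples of integrable sections above and below it, and one integrates one variable at a time.

We use three standard facts (Karlin and Rinott, 1980; Milgrom and Weber, 1982, Theorem 5).

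- **(F1)** Marginals of an MTP$_2$ law, and its conditional laws given boxes, are MTP$_2$. Under such a law, bounded nondecreasing functions have nonnegative covariance.
- **(F2)** The conditional expectation of a bounded nondecreasing function given a box is nondecreasing in every endpoint of the box.
- **(F3)** A positive function is MTP$_2$ if (1) holds in each pair of arguments with the others fixed.

**Lemma S1.**

*(a) Under an MTP$_2$ law, nondecreasing indicators $u_l,v_j$ satisfy*
$$0\le\operatorname{Cov}\Big(\prod_lu_l,\prod_jv_j\Big)\le\sum_{l,j}\operatorname{Cov}(u_l,v_j).$$
*In particular, two groups of coordinates are independent if every pair across the groups is independent.*

*(b) If $z\le c$ and $u,v$ are bounded and nondecreasing, then $H(c)\operatorname{Cov}_{\mathbb P_c}(u,v)\le H(z)\operatorname{Cov}_{\mathbb P_z}(u,v)$.*

*(c) Let $\ell,\ell'\ge0$ be integrable functions of one real random variable, monotone in the same direction. For any events $E,E'$,*
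$$\operatorname{Cov}(\ell,\ell')\ge|\operatorname{Cov}(\ell,1_E)|\,|\operatorname{Cov}(\ell',1_{E'})|.$$

*Proof.* Part (a) is the argument of Newman (1980). The functions $\sum u_l-\prod u_l$ and $\sum v_j-\prod v_j$ are nondecreasing, so (F1) applies.

For (b), split one latent coordinate at its new threshold. Both conditional covariances are nonnegative by (F1), and the covariance of the conditional means is nonnegative by (F2). Keep only the upper part in the formula of total covariance, and repeat for every coordinate.

For (c), put $a_v=\mathbb P(\ell>v)$ and $b_w=\mathbb P(\ell'>w)$. The level sets are nested, so
$$\operatorname{Cov}(\ell,\ell')=\iint(a_v\wedge b_w-a_vb_w)\,dv\,dw\ge\int a_v(1-a_v)\,dv\int b_w(1-b_w)\,dw .$$
Finally, $|\operatorname{Cov}(1\{\ell>v\},1_E)|\le a_v(1-a_v)$, and likewise for $\ell'$. ∎

The next lemma is the quantitative form of transitivity. Fix $j\ne k$ and $z\ge0$ with $z_j,z_k>0$, and write $Q=\mathbb P_z$. In the box $\{Z>z\}$, replace $C_j>z_j$ by $C_j=z_j$, and call the conditional law $Q^C$. Define $Q^X$ similarly, with $X_k=z_k$. Let $q$ be the density of $(C_j,X_k)$ under $Q$, with margins $q_1,q_2$, all extended to the boundary through $h$. Put
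$$\theta(z)=\frac{q(z_j,z_k)}{q_1(z_j)q_2(z_k)},\qquad \rho(z)=1-\frac1{\theta(z)},\qquad \kappa(z)=\sup_m\{Q(Z_j>m)-Q^X(Z_j>m)\}.$$

**Lemma S2.** *We have $\theta(z)\ge1$, and for all $x,v$,*
$$\operatorname{Cov}_Q(1\{X_k>x\},1\{C_j>v\})\le\rho(z)\,Q(C_j\le v),\tag{S1}$$
$$\kappa(z)\operatorname{Cov}_Q(1\{X_j>x\},1\{C_j>v\})\le3\rho(z)\,Q(C_j\le v).\tag{S2}$$

*Proof.* For an increasing event $E$, (F2) gives
$$\operatorname{Cov}_Q(1_E,1\{C_j>v\})\le Q(C_j\le v)\{Q(E)-Q^C(E)\}.\tag{S3}$$

The likelihood ratio of $X_k$ under $Q^C$ relative to $Q$ is $s\mapsto q(z_j,s)/\{q_1(z_j)q_2(s)\}$. It is nonincreasing by (F1), has mean one, and equals $\theta$ at $s=z_k$. Hence $\theta\ge1$ and $Q^C(X_k\le x)\le\theta Q(X_k\le x)$. It follows that
$$Q(X_k>x)-Q^C(X_k>x)\le\rho,$$
and (S3) gives (S1). By symmetry, $Q(C_j>m)-Q^X(C_j>m)\le\rho$.

Let $\ell$ and $\ell'$ be the likelihood ratios of $X_j$ under $Q^C$ and $Q^X$ relative to $Q$. Both are nonincreasing. Put
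$$e=\sup_x\{Q(X_j>x)-Q^C(X_j>x)\},\qquad e'=\sup_x\{Q(X_j>x)-Q^X(X_j>x)\}.$$
The argument for $\theta\ge1$ also applies given $X_j=x$, and yields
$$q(z_j,z_k\mid x)\ge q_1(z_j\mid x)\,q_2(z_k\mid x).$$
Integrating over $x$ gives $\theta\ge\mathbb E_Q(\ell\ell')$. By Lemma S1(c), $ee'\le\theta-1$. Therefore
$$ee'\le\min(1,\theta-1)\le2\rho .$$

The function $1\{X_j>m\}+1\{C_j>m\}-1\{Z_j>m\}$ is nondecreasing, so its mean under $Q^X$ is at most its mean under $Q$. This gives $\kappa(z)\le e'+\rho$. Thus $\kappa(z)e\le ee'+\rho\le3\rho$, and (S3) gives (S2). ∎

**Lemma S3.** *Consider the points $z$ with $z_j\in(a_j,b_j]$, $z_k\in(a_k,b_k]$ and $z_l=a_l$ otherwise. We have $\tau_{jk}(a,b)\ge0$, and some such $z$ satisfies $\rho(z)\le2\tau_{jk}(a,b)$. If $\tau_{jk}(a,b)=0$, then $\rho(z)=0$ for almost all such $z$.*

*Proof.* The subdensity of pairs with sign $+1$ and minima $(z_j,z_k)$ is
$$2\{H(z)/H(a)\}^2q(z_j,z_k)>0.$$
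For sign $-1$, the factor $q(z_j,z_k)$ is replaced by $q_1(z_j)q_2(z_k)$. Hence the average of $\rho\ge0$ over pairs with sign $+1$ is
$$1-\frac{1-\tau_{jk}}{1+\tau_{jk}}=\frac{2\tau_{jk}}{1+\tau_{jk}}.$$
All three claims follow. ∎

**Lemma S4.** *If $c$ precedes $c'$ on the path $\gamma$, then*
$$\mathbb P_c(X>c')\le S^*(c')/S^*(c)\le\mathbb P_c(X>c'\mid C>c').$$

*Proof.* Under $\mathbb P_c$, the hazard of $V^X$ at a point $z$ of the path is a sum of one term for each coordinate. The cause-specific hazard is obtained by multiplying the $j$th term by
$$\frac{\mathbb P_c(C>z\mid X_j=z_j,\ X_{-j}>z_{-j})}{\mathbb P_c(C>z\mid X>z)},$$
which is at most one by (F2).

Let $A$ and $B$ be the cause-specific event and censoring hazards accumulated between $c$ and $c'$. We have shown that $\mathbb P_c(X>c')\le e^{-A}$. Symmetrically, $\mathbb P_c(C>c')\le e^{-B}$. Since $e^{-A-B}=\mathbb P_c(X>c',C>c')$, the upper bound follows. ∎

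## S2. Proofs of the main results

### S2.1 Proof of Theorem 1

*Part (i).* Clearly (a) implies (b). In an independent model, exchanging the censoring vectors of two individuals preserves their joint law. Almost surely, it also preserves comparability and reverses the sign. Hence (b) implies (c).

Assume (c). By Lemma S3 and (S1), $C_j$ and $X_k$ are independent under $\mathbb P_z$ along a sequence $z\to0$. They are therefore independent under $\mathbb P$, for all $j\ne k$.

Fix $j$. Since $j$ is not isolated, $(X_j,C_j)$ is not independent of the other latent coordinates. By Lemma S1(a), there is $k\ne j$ such that $X_j$ and $X_k$ are dependent, or $C_j$ and $C_k$ are dependent.

In the first case, choose $x$ such that $\mathbb P(X_k>x\mid X_j)$ is not almost surely constant. For every $v$, (F1) gives
$$0=\operatorname{Cov}(1\{C_j>v\},1\{X_k>x\})\ge\operatorname{Cov}\{\mathbb P(C_j>v\mid X_j),\ \mathbb P(X_k>x\mid X_j)\}.$$
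By (F2) and Lemma S1(c), $\mathbb P(C_j>v\mid X_j)$ is almost surely constant. Thus $C_j$ and $X_j$ are independent. The second case is symmetric. Every pair $(X_l,C_j)$ is now independent, and Lemma S1(a) gives (a).

*Part (ii).* Let $S_j,G_j$ be the marginal survival functions, with densities $f_j,g_j$. We use the copula-graphic construction of Rivest and Wells (2001). Put
$$\phi(x)=\int_0^x\frac{f_j}{S_j^2G_j},\qquad \psi(c)=\int_0^c\frac{g_j}{S_jG_j^2},$$
so that $1+\phi+\psi=1/(S_jG_j)$. Note that $\phi>1/S_j-1$ and $\psi>1/G_j-1$.

The function $\{1+\phi(x)+\psi(c)\}^{-1}$ is then a bivariate survival function with density $2\phi'(x)\psi'(c)\{1+\phi(x)+\psi(c)\}^{-3}$. This density is positive and MTP$_2$. Its event and censoring subdensities are $f_jG_j$ and $g_jS_j$, and its first margin is $1/(1+\phi)<S_j$.

Replace $(X_j,C_j)$ by a pair with this law, independent of the other coordinates. Since $j$ is isolated, the observed law is unchanged. ∎

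### S2.2 Proof of Theorem 2

*Plan.* Step 1 bounds the bias by a sum of latent covariances. Step 2 bounds each covariance by observable quantities. Step 3 treats $\underline S_2$.

*Step 1: telescoping.* Lemma S4 with $c=0$ gives $S(t)\le S^*(t)$.

Put $R_i=S^*(c^i)\mathbb P_{c^i}(X>t)$, so that $R_{N+1}=S^*(t)$. Write $c=c^i$ and $c'=c^{i+1}$. Lemma S4 gives $R_{i+1}\le S^*(c)\mathbb P_c(X>t\mid C>c')$. Since $\mathbb P_c(C>c')\ge H(c')/H(c)$,
$$R_{i+1}-R_i\le S^*(c)\,\frac{H(c)}{H(c')}\operatorname{Cov}_{\mathbb P_c}(1\{X>t\},1\{C>c'\}).\tag{S4}$$
Applied between $0$ and $c^{-M}$, the same lemma gives
$$R_{-M}\le\mathbb P(X>t\mid C>c^{-M})\le S(t)/H(c^{-M}).\tag{S5}$$

*Step 2: the covariances.* By Lemma S1(a), the covariance in (S4) is at most $\sum_{j,l}\Gamma_{jl}$, where
$$\Gamma_{jl}=\operatorname{Cov}_{\mathbb P_c}(1\{X_l>t_l\},1\{C_j>c_j'\}).$$
Fix $j\ne k$. Lemma S3 gives a point $c^{i-2}\le z\le c^{i-1}$ with $\rho(z)\le2\tau_{ijk}$. At this point,
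$$H(z)\,\mathbb P_z(C_j\le c'_j)\le H(c^{i-2})-H(c')=\omega_iH(c').$$
Lemmas S1(b) and S2 now give
$$H(c)\Gamma_{jk}\le2\omega_iH(c')\tau_{ijk},\qquad \kappa(z)H(c)\Gamma_{jj}\le6\omega_iH(c')\tau_{ijk}.$$

It remains to bound $\kappa(z)$. By (F2), $\mathbb P_z(Z_j>m)\ge\mathbb P_{c^{i-2}}(Z_j>m)$. The law given $E_{ik}$ is a mixture of the laws given the boxes
$$\{Z_{-k}>c^{i-1}_{-k},\ X_k=s,\ C_k\ge s\},\qquad s>c_k^{i-1}.$$
Each of these lies above the box defining $Q^X$, so $Q^X(Z_j>m)\le\mathbb P(Z_j>m\mid E_{ik})$. Hence $\kappa(z)\ge\kappa_i$ when $k$ attains the maximum for this $j$ in the definition of $\kappa_i$.

Summing, and using $\kappa_i\le1$, we obtain
$$R_{i+1}-R_i\le8S^*(c^i)\omega_i\tau_i/\kappa_i.$$
Together with (S5), this proves $\underline S_1\le S(t)$.

*Step 3: the second bound.* We compare the true and the reweighted mean of a monotone auxiliary variable, in the spirit of D'Haultfœuille (2010). Fix $j$ with $\eta_j>0$, and drop $j$ from the hazards. Put
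$$Q=\mathbb P(\,\cdot\mid Z_{-j}>t_{-j}),\qquad W=\frac{1\{Z_{-j}>t''_{-j}\}}{Q(Z_{-j}>t''_{-j})},$$
$$\ell(x)=\mathbb E_Q(W\mid X_j=x,C_j>x),\qquad \bar\ell(x)=\mathbb E_Q(W\mid Z_j>x).$$
Then $dA'/dA=\ell/\bar\ell$. By (F2), $\ell$ is nondecreasing and $\ell\le\bar\ell$. In the same way $dB'/dB\le1$, so $\Delta=B-B'$ is nondecreasing. Also, $\bar\ell=e^{A-A'+\Delta}$.

By the definition of $\eta_j$, some $x\in[t_j,t_j']$ satisfies $\ell(x)\le(1-\eta_j)\bar\ell(x)$. Define
$$\varphi(v)=\ell(v\wedge x)+\{\bar\ell(x)-\ell(x)\}1\{v>x\}.$$
Let $F$ be the law of $X_j$ under $Q$, with survival function $\bar F$. Let $F^*$ be the law on $(0,\infty]$ with survival function $e^{-A}$. The hazard comparison in Lemma S4 shows that $e^A\bar F$ is nonincreasing and at most one.

By (F2), $\int\varphi\,dF\ge\mathbb E_QW=1$. On the other hand,
$$\int\varphi\,dF^*=\int_0^xe^{\Delta-A'}\,dA'+e^{\Delta(x)-A'(x)}\le e^{\Delta(x)}.$$
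Since $F^*$ stochastically dominates $F$, the first term of $\varphi$ has at least as large a mean under $F^*$. Subtracting gives
$$e^{\Delta(x)}-1\ge\eta_j\bar\ell(x)\{e^{-A(x)}-\bar F(x)\}=\eta_je^{\Delta(x)-A'(x)}\{1-e^{A(x)}\bar F(x)\}.$$
Using $1-e^{-\Delta}\le\Delta$ and monotonicity, we get $e^{A(t_j)}\bar F(t_j)\ge1-\varepsilon_j$. If $\varepsilon_j<1$, it follows that
$$\mathbb P(C_j>t_j\mid X>t,\ C_{-j}>t_{-j})=\frac{e^{-A(t_j)-B(t_j)}}{\bar F(t_j)}\le\frac{e^{-B(t_j)}}{1-\varepsilon_j}.$$
By the chain rule and (F2), $H(t)/S(t)=\mathbb P(C>t\mid X>t)$ is at most the product over $j$ of the left-hand sides. Hence $\underline S_2\le S(t)$. ∎

### S2.3 Proof of Theorem 3

We need two further lemmas.

**Lemma S5.** *Take independent copies of a univariate censored observation whose time has a continuous law. Let $A$ be a cause-specific or all-cause cumulative hazard, $\widehat A$ its Nelson–Aalen estimator, and $Y(v)$ the number at risk. For fixed $v_0$,*
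$$\mathbb P\Big\{Y(v_0)\ge\sigma^2,\ \sup_{v\le v_0}|\widehat A-A|(v)>\sigma/\sqrt{Y(v_0)}\Big\}\le11/\sigma^2 .$$

*Proof.* Put $\mu(v)=\mathbb EY(v)$ and $\mu_0=\mu(v_0)$. If $\mu_0\le\sigma^2/2$, Chebyshev's inequality gives $\mathbb P\{Y(v_0)\ge\sigma^2\}\le2/\sigma^2$.

Otherwise, consider the martingale $Y(v+)/\mu(v)$, which has mean one and variance at most $1/\mu_0$. By Doob's inequality, it leaves $[1/2,3/2]$ before $v_0$ with probability at most $8/\sigma^2$.

When it does not, $\widehat A-A$ coincides with the martingale $\int1\{Y\ge\mu/2\}\,d(\widehat A-A)$. Since $dA\le-d\mu/\mu$, this has variance at most $\int_0^{v_0}2\,dA/\mu\le2/\mu_0$. Its absolute supremum exceeds $\sigma/\sqrt{3\mu_0/2}$ with probability at most $3/\sigma^2$. ∎

**Lemma S6.** *If $X$ is MTP$_2$ and Assumption 2.1 holds, then*
$$\Phi(K):=\max_{j\ne k}\sup_{y\ge1}\mathbb P\{X_k\le U_k(y)\mid X_j>U_j(Ky)\}\longrightarrow0\qquad(K\to\infty).$$

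*Proof.* Put $\varphi(u,v)=\mathbb P\{X_k\le U_k(u)\mid X_j>U_j(v)\}$ and $R=2/\chi$. Let $y\le v$. Applying (F2) conditionally on $X_k\le U_k(Rv)$ gives
$$\varphi(y,Rv)\le\frac{\varphi(Rv,Rv)}{\varphi(Rv,v)}\,\varphi(y,v)\le\frac{1-\chi}{1-\chi/2}\,\varphi(y,v).$$
Iterate from $v=y$, and use that $\varphi$ is nonincreasing in $v$. ∎

*Plan.* Step 1 proves coverage. For length, it suffices to study $I_{n,L}$ for one large fixed $L$. Steps 2–5 do this in cases (ii) and (iii), and Step 6 treats (iv). Implied constants may depend on $L$, $\alpha$ and the law, but not on $i$ or $n$.

*Step 1: coverage.* Condition on the half-sample that determines the grid.

By Lemma S5, the $4d+2$ limits of type (a) fail with total probability at most $11(4d+2)/\sigma^2$.

A limit of type (b) fails with probability at most $2e^{-2\sigma_i^2}\le\sigma_i^{-2}$, by the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). An individual limit of type (c) fails with probability at most $\sigma_i^{-2}$, by Chebyshev's inequality. There are at most $2d^2$ such limits for each $i$, and $\sum_i\sigma_i^{-2}\le7/\sigma^2$.

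For (5), let $\mathcal F_i$ be generated by the observations stopped coordinatewise at $c^i$. Given $\mathcal F_{i-2}$, those with $Z>c^{i-2}$ are independent with law $\mathbb P_{c^{i-2}}$. Given also which pairs are comparable, the signs are independent with mean $\tau_{ijk}$. The variable
$$1\{D_{ijk}>0\}\exp\Big\{\lambda\pi_i(\tau_{ijk}-\widehat\tau_{ijk})-\frac{\lambda^2\pi_i^2}{2D_{ijk}}\Big\}\tag{S6}$$
is $\mathcal F_{i-1}$-measurable. By Hoeffding's lemma, its conditional mean given $\mathcal F_{i-2}$ is at most one. Markov's inequality for the product over $i\le0$ shows that (5) fails with probability at most $e^{-\sigma}\le\sigma^{-2}$.

The total failure probability is at most
$$(44d+22+15d^2)/\sigma^2\le50d^2/\sigma^2=\alpha/L^2.$$
Summing over $L$ and applying Theorem 2 proves (i).

These bounds remain true when $\sigma$ is replaced by a larger constant. In what follows, the estimation errors are therefore $O_{\mathbb P}$ of the stated margins, uniformly in $i$.

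*Step 2: the grid.* From now on the law is in $\mathcal A_0$, so $S^*=S$ and every $\tau_{ijk}=0$.

In case (ii), take $L$ so large that $L^{-1}\mathbf 1<t$ and $\mathbb P(X_1>t_1)>1/L$. Then $N=0$ with probability tending to one.

In cases (iii) and (iv), $H(U(y))\asymp G(U(y))/y$. This quantity changes by a bounded factor when $y$ does. Hence, for every fixed $K$, the marginal risk sets at $U(Ky_n)$ have expected size at least of order $r_n^2$. By Lemma S5, with probability tending to one,
$$U(y/2)\le\widehat U(y)\le U(2y),\qquad 2\le y\le Ky_n/2.$$
Take $K=4TL^4$. It follows that $y_n/(2L)\le L^N\le2Ty_n$, and the display applies at $y=L,\dots,L^{N+3}$. For large $L$ the grid is ordered.

We work on these events. In every case, $\nu\asymp\max(np_n^2,1)$.

*Step 3: the population quantities.* Put $H_i=H(U(L^{i\vee0}))$. We claim that, uniformly in $-M\le i\le N$,
$$H(c^{i-2})\asymp H(c^{i+1})\asymp H_i,\qquad \omega_i\lesssim\pi_i,\tag{S7}$$
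$$\mathbb P_{c^{i-2}}^{\otimes2}(\text{comparable})\gtrsim\pi_i^2,\qquad \mathbb P(E_{ik})\gtrsim\pi_iH_i,\tag{S8}$$
$$\kappa_i\gtrsim1.\tag{S9}$$
Statement (S7) follows from Step 2 and the bound $1-H(s\mathbf 1)\lesssim s$.

To prove (S8), take consecutive grid points $a<b\le c^N$ and a point $a<e<b$. Consider the events
$$F_1=\{a_j<C_j\le e_j,\ C_{-j}>b_{-j},\ X>b\},\qquad F_2=\{X>e,\ X_k\le b_k,\ C>b\}.$$
A pair with one member in each event is comparable. Moreover, $F_2\subset E_{ik}$ when $b=c^i$. There are three kinds of consecutive points.

- Suppose $a=s\mathbf 1$ and $b=Ls\mathbf 1$. Take $e=2s\mathbf 1$. Assumption 1 gives $\mathbb P(F_1)\gtrsim s$. A union bound gives
$$\mathbb P(X>e,\ X_k\le Ls)\ge(1-K_0/L)\,\mathbb P(X_k\le Ls),\tag{S10}$$
with $K_0$ independent of $L$. Hence $\mathbb P(F_2)\gtrsim s$ for large $L$.

- Suppose $a=\widehat U(y)$ and $b=\widehat U(Ly)$. Take $e=U(3y)$. Assumption 2.4 and the positivity of $g$ give $\mathbb P(F_1)\gtrsim H(U(y))$. Also, $\mathbb P(X>e,X_k\le b_k)\ge\chi/(3y)-2/(Ly)$. Hence $\mathbb P(F_2)\gtrsim H(U(y))$ for $L>6/\chi$.

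- For $(a,b)=(c^0,c^1)$, take $e=2c^0$. Both probabilities are bounded below, because the density is positive and $U(L/2)\le b\le U(2L)$.

This proves (S8).

For (S9), first let $i\le0$. By Lemma S1(a), each $X_j$ is dependent on some $X_k$, $k\ne j$. In case (iii) this is a consequence of Assumption 2.1. There are then $m$, $s_0$ and $\vartheta<1$ such that
$$\mathbb P(X_j>m\mid X_k\le s)\le\vartheta\,\mathbb P(X_j>m)$$
at $s=s_0$, and by (F2) for all $s\le s_0$. If $L\ge1/s_0$, independence of $X$ and $C$ gives
$$\mathbb P(Z_j>m,\ E_{ik})\le\vartheta\,\mathbb P(X_k\le c_k^i)\,\mathbb P(Z_j>m).$$
By (S10),
$$\mathbb P(E_{ik})\ge(1-K_0/L)\,G(L^{-1}\mathbf 1)\,\mathbb P(X_k\le c^i_k).$$
The first two factors tend to one as $L\to\infty$. Since $\mathbb P_{c^{i-2}}(Z_j>m)\ge\mathbb P(Z_j>m)$, (S9) follows for large $L$.

Now let $i\ge1$. Put $a=c^{i-2}$ and $m=U_j(KL^i)$, with $K\ge2$. We have
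$$\mathbb P(X_j>m,\ X_k\le c_k^i)\le\frac{\Phi(K/2)}{KL^i},\qquad \mathbb P(X_j>m,\ X>a)\ge\frac{\chi}{KL^i}.$$
Multiplying by $\mathbb P(C_j>m,\ C>a)$ gives
$$\mathbb P(Z_j>m\mid E_{ik})\le\frac{\Phi(K/2)\,H(a)}{\chi\,\mathbb P(E_{ik})}\ \mathbb P_a(Z_j>m).$$
By (S7), (S8) and Lemma S6, the fraction is at most $1/2$ for a large fixed $K$. Finally, $\mathbb P_a(Z_j>m)\ge H(U(KL^i))/H(a)\gtrsim1$. This completes (S9).

*Step 4: the counts.* Put $\mu_i=n\pi_i^2H_i$. The choice of $M$ and Step 2 give
$$\mu_i\gtrsim L^{2(i+M)}\log\nu\quad(i\le0),\qquad \mu_i\gtrsim L^{N-i}r_n^2\quad(i\ge1).$$
Hence $\sum_i\sigma_i^2/\mu_i\to0$.

Apply Chebyshev's inequality with (S7) and (S8), conditioning on the risk set in the case of $D_{ijk}$. With probability tending to one, simultaneously in $i,j,k$,
$$\#\{Z>c^{i-2}\}\gtrsim nH_i,\qquad \#E_{ik}\gtrsim n\pi_iH_i,\qquad D_{ijk}\gtrsim\mu_i.$$
The margin for $H(c^{i+1})/H(c^{i-2})$ is therefore $o(\pi_i)$, and the margins in $\kappa_i$ are $o(1)$, uniformly in $i$. With probability tending to one, the upper limit for $\omega_i$ is thus $O(\pi_i)$, and the lower limit for $\kappa_i$ is bounded away from zero.

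*Step 5: the length.* There are four contributions.

First, by Lemma S5, the limits for $S^*$ equal $S\{1+O_{\mathbb P}(r_n^{-1})\}$ uniformly along the path. This contributes $O_{\mathbb P}(p_n/r_n)$.

Second, the lower limit for $H(c^{-M})$ is $1-O_{\mathbb P}(L^{-M}+n^{-1/2})$. This contributes $O_{\mathbb P}(p_n\sqrt{\log\nu/\nu})$.

Third, Step 4 gives $\sum_{i\le0}\pi_i^2/D_{ijk}=O_{\mathbb P}(M/n)$. Using (S6) with $-\lambda$ in place of $\lambda$ shows that (5) is at most
$$O_{\mathbb P}(\lambda M/n+1/\lambda)=O_{\mathbb P}\big(\sqrt{\log\nu/n}\,\big).$$

Fourth, the terms with $i\ge1$, which occur only in case (iii), contribute $O_{\mathbb P}$ of
$$\sum_{i=1}^N\frac{L^{-i}\sigma_i}{\sqrt{nH_i}}\asymp\frac1{\sqrt n}\sum_{i=1}^N\sigma_ib_i,\qquad b_i=\{L^iG(U(L^i))\}^{-1/2}.$$
By regular variation, $b_{i+1}/b_i\to L^{(\beta-1)/2}$. If $\beta<1$, the bound $\sigma_i\lesssim1+i$ shows that the display is $O(n^{-1/2})$. If $\beta>1$, the bound $\sigma_i\lesssim1+N-i$ shows that it is $O(b_N/\sqrt n)=O(p_n/r_n)$.

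Adding the four contributions proves (ii) and (iii).

*Step 6: independent censoring coordinates.* In case (iv), $B_j=B_j'=-\log\mathbb P(C_j>\cdot)$. Hence $H(t_n)\prod_je^{B_j(t_{n,j})}=p_n$. By Step 2,
$$e^{-\{A_j(t_j')-A_j(t_{n,j})\}}=\mathbb P(X_j>t_j'\mid X>t_n)\le\frac{4T}{\chi L}.$$
By Step 2 and (F2),
$$1-e^{-A_j'(t_j')}=\mathbb P(X_j\le t_j'\mid X_{-j}>t''_{-j})\le\Phi(L/4).$$
For large $L$ we thus have $A_j(t_j')-A_j(t_{n,j})\ge1$ and $A'_j(t'_j)\le1/2$, so that $\eta_j\ge1/2$.

Each risk set used for (4) contains all observations with $Z>t''$. With probability tending to one, their number is of order $r_n^2$. By Lemma S5, all the hazard limits are within $O_{\mathbb P}(r_n^{-1})$ of their targets. The upper limit for $\varepsilon_j$ is therefore $O_{\mathbb P}(r_n^{-1})$. Both the lower limit for $\underline S_2$ and the upper limit for $S^*(t_n)$ equal $p_n\{1+O_{\mathbb P}(r_n^{-1})\}$, which proves (iv). ∎

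### S2.4 Proof of Theorem 4

*Step 1: reduction to two laws.* Take an alternative in $\mathcal A$ with survival function $\widetilde S$. Let $\mathcal D$ be the chi-square divergence of its observed law from the true one. If $n\mathcal D$ is at most a sufficiently small constant, the laws of the two samples are within $1/2-\alpha$ in total variation.

Under the true law, $J_n$ then contains both $S(t_n)$ and $\widetilde S(t_n)$ with probability at least $1/2-\alpha$. It suffices to construct such alternatives with the required separation.

*Step 2: the alternatives for (i) and (ii).* Write $|c|=\sum_jc_j$ and $q_n=\mathbb P(X_1>t_{n,1})$. Then $q_n\asymp p_n$, and $q_n$ is eventually bounded away from one. Let $\zeta$ be smooth and nonincreasing, equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. For $0<r\le1$ and $a>0$, put
$$\xi(x)=1\{x_1>t_{n,1}\}-q_n,\qquad \psi(c)=-\frac{\zeta(|c|)}{(|c|+r)^2},$$
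$$\widetilde h(x,c)=f(x)g(c)\{1+a\xi(x)\psi(c)\}.$$
This integrates to one because $\mathbb E\xi(X)=0$. We check that it belongs to $\mathcal A$ when $a/r^4$ is sufficiently small. It is then positive, so (F3) applies.

- For a pair $(x_1,c_j)$, the ratio $\{1+a(1-q_n)\psi\}/\{1-aq_n\psi\}$ is nondecreasing in $c$, because $\psi$ is.
- For a pair $(c_j,c_k)$, the mixed derivative of $\log(1+a\xi\psi)$ is $O(a/r^4)$ and vanishes for $|c|\ge1$. It is dominated by the mixed derivative of $\log g$.
- In every other pair, the last factor of $\widetilde h$ depends on at most one of the two arguments.

The alternative satisfies
$$\widetilde S(t_n)/p_n-1=a(1-q_n)\,\mathbb E\psi(C).\tag{S11}$$

Given $(Z,\delta)$, the vectors $X$ and $C$ are independent under the true law, and each is conditioned on a box. The observed likelihood ratio is therefore $1+a\Lambda$, where
$$\Lambda=\mathbb E\{\xi(X)\mid Z,\delta\}\ \mathbb E\{\psi(C)\mid Z,\delta\}.$$
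Thus $\mathcal D=a^2\mathbb E\Lambda^2$. We have $\Lambda=0$ when $|Z|\ge1$. When $|Z|<1$, (F2) gives
$$\mathbb P(X_1>t_{n,1}\mid Z,\delta)\le\mathbb P(X_1>t_{n,1}\mid X>\mathbf 1)\le q_n/S(\mathbf 1),$$
so the first factor of $\Lambda$ is $O(p_n)$.

For (i), take $r=1$ and $a=\epsilon\min\{1,(np_n^2)^{-1/2}\}$. Then $n\mathcal D\lesssim\epsilon^2$, and (S11) has absolute value of order $a$.

*Step 3: the logarithm.* Assume the conditions of (ii), and let $|Z|<1$.

If $\delta=(0,0)$, the first factor of $\Lambda$ lies between $0$ and $q_n\{1/S(Z)-1\}\lesssim p_n|Z|$. The second is at most $(|Z|+r)^{-2}$ in absolute value.

If $\delta\ne(0,0)$, at least one coordinate of $C$ is unobserved. The conditional density of the unobserved coordinates is bounded on the support of $\psi$, because $g\asymp1$ on $(0,2]^2$. Integrating shows that the second factor is $O\{(|Z|+r)^{-1}\}$.

In both cases $|\Lambda|\lesssim p_n/(|Z|+r)$. The assumptions give $\mathbb P(|Z|\le s)\lesssim s^2$. Hence, as $r\downarrow0$,
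$$\mathcal D\lesssim a^2p_n^2\log(1/r),\qquad |\mathbb E\psi(C)|\asymp\log(1/r).$$
Put $m_n=np_n^2$, $r=m_n^{-1/10}$ and $a=\epsilon(m_n\log m_n)^{-1/2}$. Then $a/r^4\to0$ and $n\mathcal D\lesssim\epsilon^2$. By (S11), the relative separation is of order $\epsilon(\log m_n/m_n)^{1/2}$, which proves (ii).

*Step 4: the rate $1/r_n$.* Work on the standard Pareto scale, and let $s\in[y_n,Ty_n]^d$ be the image of $t_n$. Let $\varphi$ be smooth, odd and supported in $[-1/2,1/2]$, with $\int_0^\infty\varphi>0$. Keep $C$ independent of $X$, and replace $\tilde f(x)$ by
$$\tilde f(x)+a\,y_n^{-d-1}\prod_{j=1}^d\varphi\{(x_j-s_j)/y_n\}.$$
By the assumed $C^2$ convergence and (F3), this is a positive MTP$_2$ density for small $a$ and large $n$. Its ratio to $\tilde f$ is $1+O(a)$. It changes $S(t_n)$ by an amount of order $a/y_n\asymp ap_n$.

The observed likelihood ratio is also $1+O(a)$. It equals one whenever some transformed coordinate of $Z$ is at most $s_j-y_n/2$. Indeed, the corresponding factor of the perturbation vanishes if that coordinate is uncensored, and it integrates to zero if the coordinate is censored. Therefore
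$$n\mathcal D\lesssim na^2H(U(y_n/2))\asymp a^2r_n^2 .$$
Taking $a=\epsilon/r_n$ proves (iii). ∎

## References

Bladt, M. (2026). Statistics of multivariate extremes under random censoring. arXiv:2609.37904.

Brown, B. W., Hollander, M. and Korwar, R. M. (1974). Nonparametric tests of independence for censored data, with applications to heart transplant studies. In *Reliability and Biometry*. SIAM.

Campbell, G. and Földes, A. (1982). Large sample properties of nonparametric bivariate estimators with censored data. In *Nonparametric Statistical Inference*. North-Holland.

Chetverikov, D. and Wilhelm, D. (2017). Nonparametric instrumental variable estimation under monotonicity. *Econometrica* 85, 1303–1320.

Czado, C. and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. *Biometrika* 110, 721–738.

D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *J. Econometrics* 154, 1–15.

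Fallat, S., Lauritzen, S., Sadeghi, K., Uhler, C., Wermuth, N. and Zwiernik, P. (2017). Total positivity in Markov structures. *Ann. Statist.* 45, 1152–1184.

Heckman, J. J. and Honoré, B. E. (1989). The identifiability of the competing risks model. *Biometrika* 76, 325–330.

Huang, X. and Wolfe, R. A. (2002). A frailty model for informative censoring. *Biometrics* 58, 510–520.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. *J. Multivariate Anal.* 10, 467–498.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.

Milgrom, P. R. and Weber, R. J. (1982). A theory of auctions and competitive bidding. *Econometrica* 50, 1089–1122.

Müller, A. and Scarsini, M. (2005). Archimedean copulae and positive dependence. *J. Multivariate Anal.* 93, 434–445.

Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74, 119–128.

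Oakes, D. (1989). Bivariate survival models induced by frailties. *J. Amer. Statist. Assoc.* 84, 487–493.

Peterson, A. V. (1976). Bounds for a joint distribution function with fixed sub-distribution functions: application to competing risks. *Proc. Natl. Acad. Sci. USA* 73, 11–13.

Pruitt, R. C. (1993). Identifiability of bivariate survival curves from censored data. *J. Amer. Statist. Assoc.* 88, 573–579.

Rivest, L.-P. and Wells, M. T. (2001). A martingale approach to the copula-graphic estimator for the survival function under dependent censoring. *J. Multivariate Anal.* 79, 138–155.

Slud, E. V. and Rubinstein, L. V. (1983). Dependent competing risks and summary survival curves. *Biometrika* 70, 643–649.

Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci. USA* 72, 20–22.

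Tzortzakis, S., Siannis, F. and Androulakis, E. (2026). A rank-based test for dependent censoring in survival analysis. arXiv:2612.01390.

Ying, A. (2022). Proximal survival analysis to handle dependent right censoring. arXiv:2208.07014.

Zheng, M. and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika* 82, 127–138.
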